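# When can the Out-of-Distribution Generalization problem be solved from finitely many environments?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Out-of-Distribution (OOD) generalization, a predictor trained on a few environments must work on all others. When the input is an unknown nonlinear function of invariant and spurious features, this requires an assumption on how the spurious features change. We classify all such assumptions that are preserved by adding noise and by blending data sources. If any learner at all can recover the OOD-optimal predictor under such an assumption, then so can a linear constraint on the per-environment gradients of the cross-entropy loss. A rank condition decides whether recovery is possible. Among assumptions that treat environments and classes symmetrically, only three maximal ones are solvable. They are solved by empirical risk minimization, by the gradient alignment of Koyama and Yamaguchi, and by a new constraint that needs only as many environments as classes, in any dimension. Maximizing information under an invariance constraint solves only the first. For the other two, we reduce learning to two square-loss regressions that use two samples per environment.

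## 1 Introduction

Guarantees for supervised learning normally require the test data to follow the training distribution. A predictor that has learned to read the background of a picture can fail badly once the background changes. The OOD problem attributes such changes to an environment $\mathcal E$ and asks for

$$f^*=\arg\min_f\ \sup_{\epsilon}\ \mathbb E[\ell(f(X),Y)\mid\epsilon],\tag{1}$$

where the supremum includes environments that are never observed [2, 16].

The usual strategy is to look for a feature $\Phi$ such that $P(Y\mid\Phi,\epsilon)$ does not depend on $\epsilon$. Koyama and Yamaguchi [10] proved that $P(Y\mid\Phi)$ solves (1) under a *controllability condition*: roughly, the test environments include a green screen, in which the background says nothing about the label. They proposed to find $\Phi$ as the most informative invariant feature, the *Maximal Invariant Predictor* (MIP). As an approximation to MIP they derived *Inter-environment Gradient Alignment* (IGA), which penalizes differences between the loss gradients of the training environments.

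Their theorem tells us which predictor we want. But when do finitely many training environments determine that predictor? And when they do, is invariance the right way to find it?

Existing answers go model by model. In linear Gaussian models, the number of environments used is linear in the spurious dimension [17], logarithmic in it [5], or constant [21], depending on the method and on what changes. For smooth nonlinear observations, latent variables can be identified from a number of environments that grows with their dimension [12, 13]. Negative results show that particular objectives fail [9, 17]. We know of no result that describes everything an arbitrary learner can achieve in a nonparametric model.

The purpose of this study is to give such a description for every assumption that is stable under noise and blending. It reverses the roles of the two proposals in [10]. Linear constraints on gradients solve every solvable case, whereas under symmetry MIP solves only the cases that empirical risk minimization (ERM) already solves. Section 2 presents the classification. Section 3 gives a finite-sample method that also allows the invariant feature to shift. Section 4 works out examples, and the appendix contains the formal statements and proofs.

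## 2 Theory

There are $k\ge2$ training environments $e$ and $m\ge2$ classes $y$. All spaces are standard Borel. We write $\mathbf 1$ for an all-ones vector, $J$ for the all-ones $k\times m$ matrix, and $\circ$ for the entrywise product. Division of vectors is entrywise.

### 2.1 Preliminary remarks on backgrounds and learners

A *problem* has three parts.

- The **object** is a law of $(\Phi,Y)$ for which $f^*(\phi)=P(Y=\cdot\mid\Phi=\phi)$ has positive entries. We write $\nu$ for the law of $\Phi$.
- The **background** is a family $B=(b_{e,y})$ of $km$ mutually absolutely continuous laws for a variable $S$. Let $\beta$ be their average. The *likelihood matrix* is $B(s)=(\frac{db_{e,y}}{d\beta}(s))_{e,y}$. For a set $A$ we put $B(A)=(b_{e,y}(A))_{e,y}$.
- The **rendering** is a Markov kernel from $(\Phi,S)$ to $X$ such that $(\Phi,S)$ is almost surely a function of $X$. Any injective measurable map is an example.

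In environment $e$ we draw $(\Phi,Y)$, then $S\sim b_{e,Y}$, and then render $X$. With respect to the law of $X$ under $\nu\otimes\beta$, the training densities are

$$p_e(x,y)=f^*_y(\phi)\,B_{e,y}(s).\tag{2}$$

A test environment may give each class any background law dominated by $\beta$. Then $f^*$ is the unique solution of (1) for cross-entropy. Indeed, its risk is the same in every test environment, and it is the unique Bayes predictor in the green-screen environment $S\sim\beta$.

An assumption on spurious features is a nonempty class $\mathcal B$ of backgrounds. We call it **closed** if it is preserved by two operations:

- *Noise:* pass $S$ through a Markov kernel that does not depend on $(e,y)$.
- *Blending:* take a convex combination of two backgrounds on the same space.

The **span** of the class is the subspace
$$W=\operatorname{span}\{B(A):B\in\mathcal B,\ A\text{ measurable}\}\subseteq\mathbb R^{k\times m}.$$
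Likelihood matrices lie almost surely in its slice $W_1$ of matrices with mean entry one.

Some degenerate problems must be set aside, such as an informative background that never changes. We call a problem **smooth** if $f^*(\Phi)$ has a density on the simplex and $B(S)$ has a density on $W_1$. This places no condition on the rendering. Smooth backgrounds are dense in every closed class (Lemma A.1).

A *learner* is any map from the $k$ training distributions to a predictor. It may depend on $\mathcal B$. The class is **solvable** if some learner returns $f^*$ on all its smooth problems.

### 2.2 Rigidity condition

Up to sign, the derivative of the cross-entropy risk of environment $e$ with respect to the value $f_y(x)$ is $p_e(x,y)/f_y(x)$. We collect these derivatives in the **gradient matrix**
$$\Gamma_f(x)=\big(p_e(x,y)/f_y(x)\big)_{e,y}.$$
Changing the dominating measure only multiplies this matrix by a scalar.

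Call a positive matrix $M\in W$ **regular** if $M\operatorname{diag}(d)\in W$ holds only for constant vectors $d$. Call $W$ **rigid** if it contains a regular matrix.

**Theorem 2.1 (Completeness of gradient constraints, informal).** *A closed class is solvable if and only if its span is rigid. In that case $f^*$ is the only predictor that satisfies*
$$\Gamma_f(x)\in W\quad\text{for almost every }x.\tag{3}$$
*Otherwise, every smooth pair of object and background can be rendered in two ways that give identical training distributions and different OOD-optimal predictors.*

At each $x$, condition (3) is a linear system in the $m$ unknowns $1/f_y(x)$. It involves no search over representations. The positive statement covers every problem whose likelihood matrices are regular, including discrete ones. The negative statement holds even if the learner is told the laws of all latent variables.

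The theorem also applies to a single background, because its noisy versions form a closed class. The span of that class is the orthogonal complement of the linear relations among the $km$ laws $b_{e,y}$. If these laws are linearly independent, as distinct Gaussians are, the class is unsolvable however large $k$ is.

#### 2.2.1 Intuitive explanation of rigidity (animal classification example)

Fix a picture of a dog on grass, and tabulate how often it appears with each label in each environment. By (2), this table is the table for the grass, with each column multiplied by the evidence that the animal's body gives for that label. The learner must undo the column scaling.

Dividing the columns by a candidate prediction gives the gradient matrix. So *at the correct predictor, the gradient matrix is the table of the background alone*. Noise and blending form sums of background tables, which is why a closed assumption is governed by a linear space. Rigidity says that only one rescaling puts the table back in that space.

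#### 2.2.2 Rigidity vs the controllability condition

Controllability asks for a green screen among the test environments. Rigidity can hold with no green screen in the training data. This changes if the class is also closed under *products*, that is, under showing two backgrounds that are independent given $(e,y)$.

**Corollary 2.2.** *Let $\mathcal B$ be closed, and closed under products. Join two labels $y,y'$ if there are environments $e,e'$ with $b_{e,y}=b_{e',y'}$ for every $B\in\mathcal B$. Then $\mathcal B$ is solvable if and only if this graph is connected.*

Thus arbitrarily many independent shortcuts can be handled exactly when the training data already link all labels through identical backgrounds.

### 2.3 The three symmetric principles

Call a class **symmetric** if it is preserved by permuting the environments and by permuting the labels. As in the analysis of variance,
$$\mathbb R^{k\times m}=\mathbb RJ\oplus V_E\oplus V_Y\oplus V_I.$$
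Here $V_E=\{\alpha\mathbf 1^\top:\alpha\perp\mathbf 1\}$ describes changes in the overall frequency of a background. The space $V_Y=\{\mathbf 1v^\top:v\perp\mathbf 1\}$ describes its association with the label in the pooled data. The space $V_I$, of matrices with zero row and column sums, describes changes in that association.

**Theorem 2.3 (Three principles, informal).** *No symmetric closed class that allows all three effects is solvable. Every solvable symmetric closed class falls under a row of the following table and is solved by that row's constraint. MIP solves a symmetric closed class if and only if ERM does.*

| Absent effect | Assumption on the background | Constraint on $\Gamma_f(x)$ | Environments |
|---|---|---|---|
| $V_Y$ | $\sum_e b_{e,y}$ does not depend on $y$ | equal column sums (**ERM**) | any $k$ |
| $V_I$ | $b_{e,y}-b_{e',y}$ does not depend on $y$ | rows differ by multiples of $\mathbf 1$ (**IGA**) | $k\ge2$ |
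| $V_E$ | $\sum_y b_{e,y}$ does not depend on $e$ | equal row sums (**normal alignment**) | $k\ge m$ |

The second constraint says that all environments have the same gradient with respect to the logits. This is the IGA constraint for an unrestricted model.

The third constraint aligns the component of the gradient that is normal to the simplex:
$$\sum_y \frac{p_e(x,y)}{f_y(x)}\quad\text{does not depend on }e.\tag{4}$$
Its assumption is that the environments share one pool of backgrounds and differ only in how they pair backgrounds with labels. The pool may be infinite-dimensional and the pairings are arbitrary. For this class, $m$ environments are necessary and sufficient.

For labels $Y=\pm1$, IGA with the square loss handles the third row as well. Its aligned solution is the *reciprocal* $1/\mathbb E[Y\mid\Phi]$, which has the correct sign. So, apart from ties, ERM and IGA together find the OOD-optimal binary classifier in every solvable symmetric closed class.

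## 3 Method

### 3.1 Letting the object change

So far the law of $\Phi$ has been fixed. Koyama and Yamaguchi allow it to change, and we first show that some restriction on this change is needed.

**Proposition 3.1 (Informal).** *If the law of $\Phi$ may depend arbitrarily on the environment, then no symmetric closed class with $V_Y\subseteq W$ is solvable.*

In [10] the environment is split into independent parts $\mathcal E=(\mathcal E_\phi,\mathcal E_\psi)$, the first of which determines the law of $\Phi$. We add the assumption that the background depends only on the second. With respect to the pooled law $\mu$ of $X$, the densities then have the form
$$p_\epsilon(x,y)=a_{\epsilon_\phi}(x)\,f^*_y(x)\,b_{\epsilon_\psi}(x,y).\tag{5}$$
We take $a,b>0$ to be jointly measurable with finite means $\bar a,\bar b$. The last two rows of the table become
$$b_{\epsilon_\psi}(x,\cdot)-\bar b(x,\cdot)\in U,\qquad U=\mathbb R\mathbf 1\ \text{ or }\ U=\mathbf 1^\perp.\tag{6}$$
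This section uses only independence, (5) and (6). In particular, the background may depend on the object or be hidden by it. The setting of Section 2 is the case where $\mathcal E_\phi$ is constant and $\mathcal E_\psi$ is uniform on $k$ values.

### 3.2 Gradient regression algorithm

Let $g(x)=P(Y=\cdot\mid X=x)$ be the pooled predictor, and let $[y]$ be the one-hot vector of $y$. Fix a feature matrix $\zeta(x)\in\mathbb R^{d\times m}$ of operator norm at most one, where $d=\infty$ is allowed. If $\zeta^\top$ is the Jacobian of a network's logits, then $\zeta(x)([y]-g(x))$ is the negative cross-entropy gradient at $g$.

1. Fit a predictor $\hat g$ on pooled data.
2. Draw fresh pairs $(X,Y),(X',Y')$, with both members of a pair sampled independently from one random environment. Regress the matrix $[Y]\,\big(\zeta(X')([Y']-\hat g(X'))\big)^\top$ on $X$ by least squares. Call the result $\hat R(x)$.
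3. If $U=\mathbb R\mathbf 1$, take a top eigenvector $\hat u$ of $\hat R(x)\hat R(x)^\top$ and return $\hat f_y(x)\propto|\hat u_y|$. If $U=\mathbf 1^\perp$, take a bottom eigenvector and return $\hat f_y(x)\propto1/|\hat u_y|$, or the uniform vector if an entry vanishes.

The partner's gradient has mean zero given $\mathcal E_\phi$. It therefore acts as an instrument that isolates the change of background.

### 3.3 Gradient regression in practice

Let $R$ be the population regression function of Step 2 when $\hat g=g$. Let $\sigma(x)$ be the $(\dim U)$-th largest singular value of $R(x)$. It measures how visibly the background at $x$ changes.

**Theorem 3.2 (Informal).** *Suppose $f^*_y\ge\tau>0$. Let $\delta_1$ and $\delta_2$ be the excess square losses of $\hat g$ over $g$ and of $\hat R$ over $R$. Then*
$$\int\sigma^2\,\|\hat f-f^*\|_1^2\,d\mu\le\frac{288\,m}{\tau^2}\,(2\delta_1+\delta_2).$$
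*If the changes span $U$ and the features are rich enough, then $\sigma>0$ almost everywhere.*

Guarantees for ordinary regression therefore transfer to the OOD problem. For example, suppose $d$ is finite and $g,R$ lie in fixed balls of reproducing kernel Hilbert spaces with bounded kernels. Projected stochastic gradient descent on $n$ pairs then gives $\mathbb E[2\delta_1+\delta_2]=O(n^{-1/2})$ in polynomial time [19, Ch. 14].

If a test environment has input density at most $\Lambda$ with respect to $\mu$, and the loss is 1-Lipschitz in $\|\cdot\|_1$, the risk of $\hat f$ exceeds that of $f^*$ by at most $\Lambda\int\|\hat f-f^*\|_1d\mu$. Koyama and Yamaguchi report that IGA required full batches. The procedure above needs two samples from each environment.

## 4 Worked examples

These are exact calculations. We report no experiments.

**Colored MNIST.** The digit predicts the label with probability $0.75$. The color agrees with the label with probability $0.9$ in one environment and $0.8$ in the other [2]. Take an image whose digit indicates the first class and whose color indicates the second. Then
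$$\big(p_e(x,y)\big)\propto\begin{pmatrix}0.075&0.225\\0.150&0.200\end{pmatrix}.$$
ERM gives the first class probability $0.35$ and so follows the color. Equation (4) reads $0.075/f_1=0.025/f_2$, which gives the optimal prediction $(0.75,0.25)$. Square-loss IGA returns $2=1/(0.75-0.25)$.

**A variant that defeats invariance.** Replace the color by two signs $(A,C)$ with
$$P_e(a,c\mid y)=\tfrac14\big(1+y(0.8a+t_ec)\big),\qquad y=\pm1,\quad |t_e|<0.2.$$
For any number of such environments, $(\Phi,A)$ is invariant and more informative than $\Phi$, so MIP does not return $f^*$. The pool of backgrounds is fixed, so (4) returns $f^*$ from any two distinct values of $t_e$.

**Extended Colored MNIST.** In this benchmark from [10], one parameter changes the law of an invariant channel and another changes the color agreement. When they are drawn independently, (5) and (6) hold with $U=\mathbf 1^\perp$, and Theorem 3.2 applies.

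## 5 Related Works & Discussion

**Types of assumption.** The results of [10, 11, 16] say when an invariant predictor is optimal. Those of [5, 12, 13, 21] identify features using parametric or dimensional structure, which arbitrary noise does not preserve. Nuisance randomization [14] constructs a green screen from observed nuisance variables, which we do not need. Wu et al. [22] express invariance as multicalibration against a linear span of density ratios. Their constraints average over level sets of the predictor, whereas (3) holds at each input.

**Gradient alignment as an objective.** Gradient matching was developed further in [15, 20]. In linear regression it is the inner-product invariance of the causal Dantzig [18]. Our starting point was the linear example in [10], where gradients align at coefficient 2 although the causal coefficient is 1.

**Borrowed ideas.** Noise is Blackwell's garbling of experiments [4]. The twin construction is related to the measure-preserving ambiguities of nonlinear ICA [7]. For two classes and two environments, (4) involves the same differences of densities as the complier distributions of Imbens and Rubin [8]. Contrasts between environments are also used in [3]. Step 2 combines split-sample instruments [1] with the same-environment pairs of [6].

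**Limitations.** The classification concerns exact recovery, finitely many labels and closed classes. An unsolvable class may still permit approximate recovery, or exact recovery under a restricted rendering. We analyze gradient constraints in function space and do not analyze the training of finite networks. A background may have many attributes, but the assumption must hold for them jointly: products of two members already make each of the three maximal classes unsolvable (Appendix A.4).

**Social impact.** The choice among the three principles expresses knowledge about how the data were collected. A wrong choice can remove a legitimate signal or retain a spurious one, so it should be reported with the predictor.

## Appendix A. Formal versions of Theorem 2.1, Corollary 2.2 and Theorem 2.3

### A.1 Setup and three lemmas

Let $\mathcal B$ be closed with span $W$. Taking $A$ to be the whole space shows that $J\in W$. If a linear functional $\lambda$ vanishes on $W$, then $\int_A\lambda(B(s))\,d\beta=0$ for every $A$. Hence $B(s)\in W_1$ almost surely.

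**Lemma A.1.**

(a) There is $\delta>0$ such that $\mathcal B$ contains every background whose likelihood matrices lie in $W$ within distance $\delta$ of $J$.

(b) Let $B\in\mathcal B$ and $\eta\in(0,1)$. After appending independent noise to $S$, each law of $B$ is within total variation $\eta$ of the corresponding law of a smooth member of $\mathcal B$.

*Proof.* Choose finitely many matrices $B_i(A_i)$ that span $W$. Pass $B_i$ through the map $s\mapsto(i,1_{A_i}(s))$ and blend the results. This gives a member $B^0\in\mathcal B$ on a finite set, whose mass matrices $N_1,\dots,N_r$ span $W$ and sum to $J$.

(a) Choose linear functionals $t_j$ with $M=\sum_jt_j(M)N_j$ on $W$. Choose $\delta$ so that $|t_j(M)|<1$ whenever $\|M\|\le\delta$. For $B$ as in the statement,
$$K(j,ds)=\big(1+t_j(B(s)-J)\big)\,\beta(ds)$$
is a Markov kernel, because $\int(B(s)-J)\,d\beta=0$. Applied to $B^0$, it gives the density $\sum_jN_j(1+t_j(B(s)-J))=B(s)$.

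(b) Let $\omega$ be uniform on $(-1,1)^r$. Blend $B\otimes\omega$, with weight $1-\eta$, and the image of $B^0$ under the kernel $j\mapsto(1+u_j)\,\beta(ds)\,\omega(du)$. The density of the result with respect to $\beta\otimes\omega$ is
$$(1-\eta)B(s)+\eta\sum_j(1+u_j)N_j.$$
This random matrix has a density on $W$ because the $N_j$ span $W$. Its normalization therefore has a density on $W_1$. ∎

In the next lemma, $\Phi$ may have a positive density $a_e$ with respect to $\nu$ in environment $e$. Section 2 is the case $a_e=1$. Write $Z=(\Phi,S)$, and let $T(Z)$ be the matrix $\operatorname{diag}(a(\Phi))\,B(S)\operatorname{diag}(f^*(\Phi))$ normalized to have sum one.

**Lemma A.2 (Twins).** Suppose $f^*(\Phi)$ is not almost surely a function of $T(Z)$. Then there are two renderings of the same latent variables with identical training distributions and different predictors $f^*$.

*Proof.* Let $Q$ be the pooled law of $Z$. In environment $e$, the law of $(Z,Y)$ is $kT_{e,y}(z)\,Q(dz)$. Let $Q_2$ be the law of two copies $Z,Z'\sim Q$ that are conditionally independent given a common value of $T$. Set $X=(Z,Z')$ and
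$$P_e(dz,dz',y)=kT_{e,y}(z)\,Q_2(dz,dz').$$
Under $P_e$, the pair $(Z,Y)$ has the required law. Given $(Z,Y)$, the copy $Z'$ is drawn from $Q(\cdot\mid T=T(Z))$, which does not depend on $(e,y)$. Thus $X$ is a rendering of $Z$.

Since $Q_2$ is symmetric and $T(z)=T(z')$ almost surely, $X$ is equally a rendering of $Z'$. The two predictors are $f^*(\Phi)$ and $f^*(\Phi')$, and
$$\mathbb E_{Q_2}\|f^*(\Phi)-f^*(\Phi')\|^2=2\,\mathbb E_Q\big\|f^*(\Phi)-\mathbb E_Q[f^*(\Phi)\mid T]\big\|^2>0.\qquad∎$$

**Lemma A.3.** Let $T$ and $F$ be real-analytic maps on a connected open subset of a Euclidean space. Suppose that at almost every point some tangent vector is annihilated by $dT$ but not by $dF$. Then $F$ does not agree with a Borel function of $T$ on any set of positive Lebesgue measure.

*Proof.* By analyticity, $dT$ has its maximal rank outside a closed null set. By the constant rank theorem, the remaining set is covered by countably many charts $(u,v)$ in which $T$ depends only on $u$ and $\ker dT$ consists of the $v$-directions.

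Suppose $F$ agrees with a Borel function of $T$ on a set $A$ of positive measure in one chart. Then $F$ is constant on each section of $A$ with $u$ fixed. The derivative of a smooth map vanishes almost everywhere on any of its level sets. By Fubini's theorem, $\partial_vF=0$ almost everywhere on $A$, contrary to the hypothesis. ∎

### A.2 The proof of the formal version of Theorem 2.1

**Theorem A.4.** Let $\mathcal B$ be closed with span $W$.

(i) In any problem of the class with $B(S)$ almost surely regular, $f^*$ is the unique positive predictor satisfying (3), up to null sets. If $W$ is rigid, this includes every smooth problem.

(ii) If $W$ is not rigid, the conclusion of Lemma A.2 holds for every smooth pair of object and background in the class.

Consequently, $\mathcal B$ is solvable if and only if $W$ is rigid.

*Proof.* (i) By (2),
$$\Gamma_f(x)=B(s)\operatorname{diag}\big(f^*(\phi)/f(x)\big).$$
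If $B(s)$ is regular, this lies in $W$ exactly when $f^*(\phi)/f(x)$ is constant. Both are probability vectors, so this means they are equal.

Now consider the linear map $d\mapsto\operatorname{Proj}_{W^\perp}(M\operatorname{diag}(d))$. It annihilates $\mathbf 1$, and a positive $M$ is regular exactly when the map has rank $m-1$. If $W$ is rigid, one of its minors of order $m-1$ is a nonzero homogeneous polynomial in $M\in W$. By homogeneity it is also nonzero on $W_1$, so its zero set there is null. A smooth background avoids this set almost surely.

(ii) Let $\Omega$ be the product of the open simplex and the set of positive matrices in $W_1$. On $\Omega$, let $F(f,M)=f$ and let $T(f,M)$ be the normalization of $M\operatorname{diag}(f)$.

Fix $(f,M)\in\Omega$. Since $M$ is not regular, there is a nonconstant $d$ with $M\operatorname{diag}(d)\in W$. For small $t$, define a curve in $\Omega$ by
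$$M_t\propto M\operatorname{diag}(\mathbf 1+td),\qquad f_t\propto f/(\mathbf 1+td).$$
Along this curve $T$ is constant, while
$$\tfrac{d}{dt}f_t\big|_{t=0}=-f\circ\big(d-(f^\top d)\mathbf 1\big)\ne0.$$
For a smooth problem, $(f^*(\Phi),B(S))$ has a density on $\Omega$ under $\nu\otimes\beta$, and hence under the equivalent pooled law. By Lemma A.3, $f^*(\Phi)$ is not almost surely a function of $T$. Lemma A.2 applies.

Smooth problems exist by Lemma A.1(b). A learner gives the same output on both twins, so it fails on at least one. ∎

### A.3 The proof of Corollary 2.2

We have $(B\otimes B')(A\times A')=B(A)\circ B'(A')$. Hence $W$ is an algebra under $\circ$ that contains $J$. Such an algebra consists of all matrices that are constant on the blocks of a partition of the cells $(e,y)$. Two cells share a block exactly when their laws agree for every $B\in\mathcal B$.

For positive $M\in W$, we have $M\operatorname{diag}(d)\in W$ exactly when $d_y=d_{y'}$ for all cells $(e,y),(e',y')$ in a common block. This forces $d$ to be constant if and only if the graph is connected. Now apply Theorem A.4. ∎

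### A.4 The proof of the formal version of Theorem 2.3

Here ERM returns the pooled predictor $P(Y\mid X)$. MIP maximizes the pooled information $I(Y;\Psi)$ over all features $\Psi$ of $X$ for which $P_e(Y\mid\Psi)$ does not depend on $e$, and returns $P(Y\mid\Psi)$.

**Theorem A.5.** A symmetric closed class is solvable if and only if one of the following holds.

1. $V_Y\not\subseteq W$. Then ERM and MIP return $f^*$ on every problem of the class.
2. $W=\mathbb RJ\oplus V_Y\oplus V_E$. Then the IGA constraint determines $f^*$ wherever the rows of $B(s)$ are not all equal.
3. $W=\mathbb RJ\oplus V_Y\oplus V_I$ and $k\ge m$. Then (4) determines $f^*$ wherever $B(s)$ has rank $m$.

If $V_Y\subseteq W$, neither ERM nor MIP solves the class.

*Proof.* The four summands are the tensor products of the trivial and standard representations of $S_k$ and $S_m$. They are irreducible and pairwise non-isomorphic for $S_k\times S_m$. Since $W$ is invariant and contains $J$, it is the sum of $\mathbb RJ$ and some of the other three.

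Suppose $V_Y\not\subseteq W$. Every matrix in $W$ then has equal column sums. Thus $J$ is regular, and (2) shows that the pooled predictor is $f^*$. For any feature, $I(Y;\Psi)\le I(Y;X)$, with equality exactly when $P(Y\mid\Psi)=f^*$. The invariant feature $\Phi$ attains equality, so MIP returns $f^*$.

Suppose $V_Y\subseteq W$. There are four cases.

- If $W=\mathbb RJ\oplus V_Y$, or if $W$ is the whole space, every column scaling preserves $W$. So $W$ is not rigid.
- If $W=\mathbb RJ\oplus V_Y\oplus V_E$, it consists of the matrices whose rows differ by multiples of $\mathbf 1$. If two rows of $M$ differ by $c\mathbf 1\ne0$, the same rows of $M\operatorname{diag}(d)$ differ by $cd$. So every positive $M\in W$ with unequal rows is regular.
- If $W=\mathbb RJ\oplus V_Y\oplus V_I$, it consists of the matrices with equal row sums. For positive $M\in W$, the vector $M\mathbf 1$ is a nonzero multiple of $\mathbf 1$. Hence $\{d:Md\in\mathbb R\mathbf 1\}=\mathbb R\mathbf 1\oplus\ker M$. So $M$ is regular exactly when it has rank $m$, which is possible exactly when $k\ge m$.

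Theorem A.4 now gives the classification. In case 2, condition (3) says that each difference $p_e(x,\cdot)-p_{e'}(x,\cdot)$ is a multiple of $f(x)$. This is equivalent to equality of the logit gradients $p_e(x)f(x)-p_e(x,\cdot)$.

For the last claim, take a small nonzero $v\perp\mathbf 1$. Under $\beta$, let $A$ be a uniform sign, and let $N$ be independent and uniform on a small ball around zero in $W_1-J$. Give $S=(A,N)$ the likelihood matrix
$$J+A\,\mathbf 1v^\top+N.$$
This background is smooth, and it belongs to $\mathcal B$ by Lemma A.1(a). Pair it with any smooth object. In every environment $P(A=a\mid Y=y)=(1+av_y)/2$. Hence $(\Phi,A)$ is invariant and $I(Y;\Phi,A)>I(Y;\Phi)$.

Any feature $\Psi$ with $P(Y\mid\Psi)=f^*$ has $I(Y;\Psi)=I(Y;\Phi)$. So neither $X$ nor a maximizer of the MIP objective has this property. ∎

**Square-loss IGA.** Let $Y=\pm1$ and let $u(x)$ be a real prediction. Put $\Delta_y=p_e(x,y)-p_{e'}(x,y)$. The square-loss gradients of the two environments agree at $x$ exactly when $u\sum_y\Delta_y=\sum_yy\Delta_y$. In case 2 we have $\Delta_y=cf^*_y$, and in case 3 we have $\Delta_y=c\,yf^*_y$. At a regular point, $c\ne0$ for some pair $e,e'$. The constraint is therefore $u=\mathbb E[Y\mid\Phi]$ in case 2 and $u\,\mathbb E[Y\mid\Phi]=1$ in case 3.

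**Two independent shortcuts.** Take nonzero $\alpha\perp\mathbf 1$ and $v\perp\mathbf 1$. For each row of the table, two of the matrices $\alpha\mathbf 1^\top$, $\mathbf 1v^\top$, $\alpha v^\top$ lie in the span of the maximal class. Their entrywise product is $(\alpha\circ\alpha)v^\top$, $\alpha v^\top$ or $\alpha(v\circ v)^\top$, respectively. Each has a nonzero component in the absent effect. The closed class generated by products of two members is symmetric, so its span is the whole space and it is unsolvable.

## Appendix B. Analysis of the method

### B.1 The proof of the formal version of Proposition 3.1

Let $\Phi$ have positive density $a_e$ with respect to $\nu$, where $\frac1k\sum_ea_e=1$. Smoothness now requires $(a(\Phi),f^*(\Phi))$ to have a joint density on the product of the two simplices.

**Proposition B.1.** If $\mathcal B$ is symmetric and closed and $V_Y\subseteq W$, the conclusion of Lemma A.2 holds for every smooth pair of object and background.

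*Proof.* At almost every $(a,M,f)$ we give curves $r_t,d_t$ starting at $\mathbf 1$, with $\dot d_0$ nonconstant, such that
$$M_t=\operatorname{diag}(r_t)\,M\operatorname{diag}(d_t)\in W.$$
After normalization, $(a/r_t,\,M_t,\,f/d_t)$ keeps $T$ fixed and moves $f$ with nonzero velocity. Lemmas A.3 and A.2 then finish the proof.

Fix a nonconstant $d$. If $W=\mathbb RJ\oplus V_Y$ or $W$ is the whole space, take $r_t=\mathbf 1$ and $d_t=\mathbf 1+td$. If $W$ is the space of equal row sums, take the same $d_t$ and $r_t=(M\mathbf 1)/(Md_t)$.

In the remaining case, $M_{e,y}=\alpha_e+v_y$, and $v$ is nonconstant for almost every $M$. Take $r_t=\mathbf 1/(\mathbf 1-t\alpha)$ and $d_t=\mathbf 1/(\mathbf 1+tv)$. Then
$$(M_t)_{e,y}=\frac{\alpha_e}{1-t\alpha_e}+\frac{v_y}{1+tv_y},$$
so $M_t\in W$. ∎

### B.2 The proof of the formal version of Theorem 3.2

Write $p_\epsilon(x)$ for the vector $p_\epsilon(x,\cdot)$, and put $\chi=\mathbb E\int\|p_{\mathcal E}(x)\|^2d\mu$. Unmarked norms are Euclidean or Frobenius norms.

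**Theorem B.2.** Assume that $\mathcal E_\phi$ and $\mathcal E_\psi$ are independent, that (5) and (6) hold, and that $f^*_y\ge\tau>0$.

(i) For any $\hat R$, the output of Step 3 satisfies, almost everywhere,
$$\sigma\,\|\hat f-f^*\|_1\le\frac{12\sqrt m}{\tau}\,\|\hat R-R\|.$$

(ii) Let $\delta_1=\int\|\hat g-g\|^2d\mu$. Let $\delta_2$ be the population square loss of $\hat R$ in Step 2 minus that of $R$. Then the bound of Theorem 3.2 holds.

(iii) Suppose the distributions of $2n$ independent environments are known. Then the plug-in version of the algorithm, which uses no hypothesis class, satisfies
$$\mathbb E\int\sigma^2\|\hat f-f^*\|_1^2\,d\mu\le\frac{720\,m^2\chi}{\tau^2n}.$$

(iv) Suppose $\chi<\infty$ and the rows of $\zeta$ have dense span in $L^2(\mu;\mathbb R^m)$. Suppose also that, for almost every $x$, we have $\bar b(x,\cdot)\notin U$ and the support of $b_{\mathcal E_\psi}(x,\cdot)-\bar b(x,\cdot)$ spans $U$. Then $\sigma>0$ almost everywhere.

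*Proof.* We first locate the columns of $R$. Define
$$C(x)=I-g(x)\mathbf 1^\top,\qquad \gamma_\epsilon=\int\zeta\,C\,p_\epsilon\,d\mu,\qquad h_\epsilon=a_{\epsilon_\phi}\,f^*\circ(b_{\epsilon_\psi}-\bar b).$$
The vector $\gamma_\epsilon$ is the mean of $\zeta(X')([Y']-g(X'))$ in environment $\epsilon$. The members of a pair are independent given $\mathcal E$, so $R(x)=\mathbb E[p_{\mathcal E}(x)\gamma_{\mathcal E}^\top]$.

By independence, $g=\bar a\,f^*\circ\bar b$ and $\mathbb E[h_{\mathcal E}\mid\mathcal E_\phi]=0$. Also $p_\epsilon=(a_{\epsilon_\phi}/\bar a)\,g+h_\epsilon$. Since $Cg=0$, we obtain $\gamma_\epsilon=\int\zeta Ch_\epsilon\,d\mu$, and hence $\mathbb E[\gamma_{\mathcal E}\mid\mathcal E_\phi]=0$. Therefore
$$R(x)=\mathbb E\big[h_{\mathcal E}(x)\,\gamma_{\mathcal E}^\top\big].\tag{7}$$
By (6), the columns of $R(x)$ lie in $\operatorname{diag}(f^*(x))\,U$.

(i) Fix $x$ with $\sigma>0$ and put $\Delta=\|\hat R-R\|$. Let $u$ be the positive unit vector proportional to $f^*$ if $U=\mathbb R\mathbf 1$, and to $\mathbf 1/f^*$ if $U=\mathbf 1^\perp$. Take $\hat u$ to be a unit vector, and let $\theta$ be the angle between the lines through $u$ and $\hat u$.

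If $U=\mathbb R\mathbf 1$, then $R$ has rank one and range $\mathbb Ru$. The second singular value of $\hat R$ is at most $\Delta$, so
$$\sigma\sin\theta=\|(I-\hat u\hat u^\top)R\|_{\rm op}\le2\Delta.$$
If $U=\mathbf 1^\perp$, then $u^\top R=0$, and
$$\sigma\sin\theta\le\|\hat u^\top R\|\le\|\hat u^\top\hat R\|+\Delta\le\|u^\top\hat R\|+\Delta\le2\Delta.$$
In both cases the vector $|\hat u|$ of absolute values satisfies $\||\hat u|-u\|\le\sqrt2\sin\theta\le3\Delta/\sigma$.

For a nonzero nonnegative vector $v$, the triangle inequality gives
$$\big\|v/\|v\|_1-f^*\big\|_1\le2\|v-f^*\|_1.\tag{8}$$
If $U=\mathbb R\mathbf 1$, take $v=|\hat u|/\|u\|_1$. Since $\|u\|_1\ge1$, this yields $\|\hat f-f^*\|_1\le6\sqrt m\,\Delta/\sigma$.

If $U=\mathbf 1^\perp$, then $u_y\ge\tau/\sqrt m$, so
$$\rho:=\max_y\big||\hat u_y|/u_y-1\big|\le\frac{3\sqrt m\,\Delta}{\tau\sigma}.$$
When $\rho\le\frac12$, apply (8) to $v=f^*\circ u/|\hat u|$, which is proportional to $\hat f$. This gives $\|\hat f-f^*\|_1\le4\rho$. When $\rho>\frac12$, the same bound is trivial.

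(ii) Let $R_1$ be the regression function of Step 2 for the actual $\hat g$. Since $X'$ has law $\mu$, Jensen's inequality gives $\int\|R_1-R\|^2d\mu\le\delta_1$. By the definition of $\delta_2$,
$$\int\|\hat R-R_1\|^2d\mu=\int\|R-R_1\|^2d\mu+\delta_2\le\delta_1+\delta_2.$$
Hence $\int\|\hat R-R\|^2d\mu\le4\delta_1+2\delta_2$. Square (i) and integrate.

(iii) Let $\hat p$ be the average of the first $n$ densities, and put $\hat g=\hat p/\|\hat p\|_1$. Since $\mathbb E\hat p=g$, we have $\mathbb E\int\|\hat p-g\|^2d\mu\le\chi/n$. Applying (8) with $g$ in place of $f^*$ gives $\mathbb E\delta_1\le4m\chi/n$.

Let $\hat\gamma_\epsilon$ be the mean of $\zeta(X)([Y]-\hat g(X))$ in environment $\epsilon$, so that $\|\hat\gamma_\epsilon\|^2\le2$. Let $\hat R$ be the average of $p_\epsilon\hat\gamma_\epsilon^\top$ over the other $n$ environments. Given $\hat g$, its mean is $R_1$ and its integrated variance is at most $2\chi/n$. Thus
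$$\mathbb E\int\|\hat R-R\|^2d\mu\le\frac{(4m+2)\chi}{n}\le\frac{5m\chi}{n},$$
and (i) gives the claim. Step 3 is unchanged by rescaling $\hat R(x)$, so the learner need not know $\mu$.

(iv) We have $\mathbb E\int\|h_{\mathcal E}\|^2d\mu\le\chi$. Let $\mathcal G$ be the closed span of the coordinates of $\gamma_{\mathcal E}$ in the separable space $L^2(\mathcal E)$.

Take $\xi\perp\mathcal G$. Then $\int\zeta\,C\,\mathbb E[\xi h_{\mathcal E}]\,d\mu=0$, so $C\,\mathbb E[\xi h_{\mathcal E}]=0$ almost everywhere. The kernel of $C$ is $\mathbb Rg$, which meets $\operatorname{diag}(f^*)U$ only at zero because $\bar b\notin U$. Hence $\mathbb E[\xi h_{\mathcal E}]=0$ almost everywhere.

Apply this to a countable basis of $\mathcal G^\perp$. It follows that, for almost every $x$, all coordinates of $h_{\mathcal E}(x)$ lie in $\mathcal G$. If $v^\top R(x)=0$, then (7) shows that $v^\top h_{\mathcal E}(x)$ is also orthogonal to $\mathcal G$, so it vanishes almost surely. By the spanning assumption, $v\perp\operatorname{diag}(f^*(x))U$. Thus $R(x)$ has rank $\dim U$, which means $\sigma(x)>0$. ∎
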